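# A Local Lemma for the Relaxation Times of MCMC Samplers on Discrete Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many convergence bounds for Metropolis–Hastings algorithms on discrete spaces assume that every state except the mode has a neighbor that is $R$ times more probable, where $R$ exceeds the number $M$ of available moves. This forces the target to concentrate on one state. We show that $M$ can be replaced by a local quantity, much as the Lovász local lemma replaces a union bound. Suppose the moves are grouped into sites of at most $q$ moves, and each site interacts with at most $\Delta$ sites. If $R\ge 500q\Delta^2$, the random walk sampler has relaxation time at most $4M$, and an informed sweep using $O(M)$ target evaluations has relaxation time at most $16\Delta^2+1$. The mode may have exponentially small mass, and conditional distributions of the target may be intractable. A margin of order $q\Delta$ is necessary. Both bounds follow from a Poincaré inequality within the basins of greedy ascent, which needs no unimodality. We give applications to biased permutations and to the low-temperature Potts model on random regular graphs of every degree $d\ge3$.

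*Keywords:* Finite Markov chains; Greedy search; Informed Metropolis–Hastings; Lovász local lemma; Multimodality; Polymer model; Relaxation time

## 1 Introduction

### 1.1 Unimodality and the convergence of MCMC algorithms

A common intuition about Markov chain Monte Carlo (MCMC) is that a sampler should converge quickly when hill climbing cannot get stuck. On Euclidean spaces, strong log-concavity makes this precise. That condition is preserved under products, and it allows uncertainty in every coordinate.

On discrete spaces, a counterpart has emerged from Bayesian model selection (Yang et al., 2016; Zhou et al., 2022; Zhou and Chang, 2023). Its general form is due to Chang and Zhou (2024). Say that a target $\pi$ is unimodal with *margin* $R$ if every state other than the mode $x^*$ has a neighbor that is at least $R$ times as probable, and let $M$ be the neighborhood size. Chang and Zhou obtain relaxation time $O(M)$ for random walk Metropolis–Hastings (MH) when $R/M$ is at least a constant greater than one. When the same holds for $R/M^2$, they obtain $O(1)$ for a version of the informed sampler of Zanella (2020). They also give a slowly mixing example with $R=M-1$.

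The requirement $R>M$ is restrictive. It implies $\pi(x^*)\ge 1-M/R$, so sampling is close to optimization. It is also lost under products, since taking independent copies increases $M$ and leaves $R$ unchanged. The theory therefore does not cover targets whose total uncertainty grows with the dimension. The classical theory of energy landscapes has a similar limitation, as it sends the temperature to zero on a fixed state space (Holley and Stroock, 1988; Bovier and Manzo, 2002).

Dimension-free conditions for spin systems include strong spatial mixing (Martinelli, 1999) and spectral independence (Anari et al., 2020). In their standard forms they control every conditional distribution of $\pi$. Unimodality gives no such control, because fixing one coordinate can block the only way uphill. Uniform spectral gaps are known for particular unimodal families, such as some kinetically constrained models (Cancrini et al., 2008) and biased plane partitions (Caputo et al., 2011). To our knowledge, it was not known whether unimodality with a constant margin is itself enough.

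### 1.2 Main contributions of this work

The condition $R>M$ is a union bound over all moves. We show that only moves that interact need to be counted, in analogy with the local lemma of Erdős and Lovász (1975). Let the moves be grouped into sites of at most $q$ moves, with each site interacting with at most $\Delta$ sites, itself included. Theorem 2 states that a margin
$$R\ge 500\,q\Delta^2$$
gives random walk MH a relaxation time of at most $4M$, whatever the number of sites. No monotonicity or bound on the interaction strength is assumed, and uphill moves need not point toward the mode. With a single site we recover the random walk bound of Chang and Zhou up to constants.

Second, we show that informed samplers keep their dimension-free relaxation times in this regime, provided that they update many sites per iteration. An informed sweep has relaxation time at most $16\Delta^2+1$. An informed sampler that makes one move per iteration has relaxation time $O(\Delta^2+M/R)$, and the term $M/R$ is unavoidable for such samplers.

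Third, the underlying inequality, Theorem 1, holds with any number of modes. It bounds the variance of a function within the basins of attraction of greedy ascent. As a result, from every initial state, random walk MH equilibrates quickly in all respects except the weights of these basins. Table 1 summarizes the bounds.

**Table 1.** Relaxation time bounds. The last column assumes $R\ge500q\Delta^2$. Informed iterations use $O(M)$ target evaluations each.

| Setting | Sampler | Chang and Zhou (2024) | This paper |
|---|---|---|---|
| Unimodal | Random walk | $O(M)$, needs $R>M$ | Thm 2: $4M$ |
| Unimodal | Informed, one move | $O(1)$, needs $R>M^2$ | Thm 3: $O(\Delta^2+M/R)$ |
| Unimodal | Informed sweep | Not considered | Thm 4: $16\Delta^2+1$ |
| Multimodal | Random walk | Needs a warm start and a unimodal set of nearly full mass | Thms 1, 5: $4M$ within basins |

The proof draws on several earlier ideas. Dividing a landscape into basins of greedy search goes back to Stillinger and Weber (1982). Counting local traces of an algorithm is the method of Moser and Tardos (2010) and Achlioptas and Iliopoulos (2016), and we use the partially commuting words of Cartier and Foata (1969). The auxiliary birth–death chain is that of Fernández et al. (2001) and Chen et al. (2021).

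The last of these papers is the closest in technique. It compares the birth–death chain with a single-site chain that is forbidden to create clusters of more than logarithmic size, and it loses a polynomial factor. We add two new steps. Every basin is exactly a gas of non-overlapping greedy trajectories (Lemma 1). These trajectories can be reordered so that the comparison loses only a constant, however long they are (Lemma 3).

### 1.3 Organization of the paper

Section 2 presents examples. Section 3 gives the setup and the main results. Section 4 treats informed samplers, Section 5 treats multimodal targets, and Section 6 discusses what remains open. Proofs are in the appendix.

## 2 Working example: discrete graphical models

### 2.1 Target distribution

Consider a graph on $p$ vertices with maximum degree $d$, and let
$$\pi(x)\propto\prod_C\psi_C(x_C),\qquad x\in\mathbb Z_K^p,\tag{1}$$
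where $C$ ranges over cliques and $\psi_C\ge0$. The state space is the support of $\pi$. Posteriors of hidden Markov random fields have this form. Random walk MH picks a vertex and a new value uniformly at random, so there are $M=Kp$ moves.

### 2.2 Unimodal targets with a constant margin

**Example 1.** Let $\pi(x)\propto R^{-\|x\|_1}$ on $\{0,1\}^p$, with $R>1$ fixed. This target is unimodal with margin $R$, and its mode has mass $(1+1/R)^{-p}$. The condition $R>M$ fails for large $p$, although the coordinates are independent.

**Example 2.** Let $V\subset\mathbb Z^D$ be finite, put $x_v=0$ outside $V$, and let
$$\pi(x)\propto\exp\Big\{-\sum_{v\in V}a_v(x_v)-J\sum_{uv}\mathbf 1\{x_u\ne x_v\}\Big\}.$$
Here $uv$ ranges over lattice edges, $J\ge0$, $a_v(0)=0$, and $a_v(c)\ge a>0$ for $c\ne0$. If $x\neq0$, its lexicographically last nonzero vertex has at least $D$ zeros among its $2D$ neighbors. Setting that vertex to zero multiplies $\pi$ by at least $e^a$. The margin is thus $e^a$, however strong the coupling $J$ is.

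**Example 3.** Let the states be the vectors in $\{-1,0,1\}^p$ whose zeros form an initial segment, and let
$$\pi(x)\propto\exp\Big\{-a\|x\|_1+\sum_{uv}J_{uv}x_ux_v\Big\},\qquad \max_u\sum_v|J_{uv}|\le b<a,$$
where $uv$ ranges over the edges of a graph of bounded degree. The constraint involves only consecutive coordinates, so this is an instance of (1). Setting the first nonzero coordinate to zero shows that the margin is at least $e^{a-b}$.

Conditionally on $x_1=1$, however, $\pi$ is an arbitrary Ising model with one spin fixed, which may be NP-hard to sample (Sly and Sun, 2014). A theorem about unimodal targets therefore cannot rest on good behavior of all conditional distributions.

## 3 Theoretical setup and main results

### 3.1 Notation and setup

Let $\pi$ be a positive distribution on a finite set $\mathcal X$. A *move* is an involution of $\mathcal X$, written $x\mapsto xs$. Its ratio at $x$ is $r_s(x)=\pi(xs)/\pi(x)$. The set $S$ of moves is partitioned into nonempty sets $S_1,\dots,S_p$, indexed by *sites*, with $|S_i|\le q$. Put $M=|S|$.

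The sites carry a symmetric and reflexive adjacency relation $\sim$, and each site is adjacent to at most $\Delta$ sites. Throughout, we assume that moves at nonadjacent sites do not interact:
$$xst=xts\quad\text{and}\quad r_s(xt)=r_s(x)\qquad\text{for all }x\in\mathcal X,\ s\in S_i,\ t\in S_j,\ i\not\sim j.\tag{2}$$
Here are some examples.

(i) *Graphical models.* In (1), the sites are the vertices. The moves at $v$ are $x_v\mapsto c-x_v$ for $c\in\mathbb Z_K$, except that a move fixes $x$ if the result would have probability zero. Then $q=K$ and $\Delta=d+1$.

(ii) *Orderings.* On permutations of $n$ items, let $\pi(\sigma)\propto\prod_j\psi(\sigma_j,\{\sigma_1,\dots,\sigma_{j-1}\})$ with $\psi>0$. This includes order posteriors for Bayesian networks (Friedman and Koller, 2003). Site $i$ has one move, which swaps positions $i$ and $i+1$. Then $q=1$ and $\Delta=3$.

(iii) *Arbitrary neighborhoods.* By Vizing's theorem, the edges of any neighborhood graph of maximum degree $M_0$ split into $M_0+1$ matchings, and each matching is an involution. Placing them at one site gives $q=M_0+1$ and $\Delta=1$.

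(iv) *Products.* Taking independent copies changes neither $q$ nor $\Delta$.

For a $\pi$-reversible kernel $\mathsf P$, let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $\mathcal E_{\mathsf P}(f)=\langle f,(\mathsf I-\mathsf P)f\rangle_\pi$ its Dirichlet form. The relaxation time $t_{\rm rel}(\mathsf P)=(1-\lambda_2)^{-1}$ is the smallest $T$ such that $\mathrm{Var}_\pi(f)\le T\mathcal E_{\mathsf P}(f)$ for all $f$. Write $\mathsf P^{\rm lazy}=(\mathsf I+\mathsf P)/2$. Let $\tau_x(\mathsf P,\epsilon)$ be the first time at which the chain started from $x$ is within total variation distance $\epsilon$ of $\pi$.

### 3.2 Greedy ascent and the unimodal condition

Fix $R>1$. Let $b_i(x)$ be the move in $S_i$ with the largest ratio at $x$, with ties broken in a fixed order. The set of *greedy moves* at $x$ is
$$A(x)=\{b_i(x):\ r_{b_i(x)}(x)\ge R\}.$$
We call $z$ a *mode* if $A(z)=\emptyset$. We call $\pi$ *$R$-unimodal* if it has exactly one mode, which is the condition described in Section 1.

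*Greedy ascent* repeatedly applies the greedy move with the lowest site index. Started from $x$, it stops at a mode $\Phi(x)$. The *basin* of a mode $z$ is $B_z=\Phi^{-1}(z)$. Define
$$\mathrm{Var}^\Phi(f)=\sum_z\pi(B_z)\,\mathrm{Var}_{\pi(\cdot\mid B_z)}(f),\qquad 
\mathcal Q(f)=\sum_x\pi(x)\sum_{s\in A(x)}\{f(xs)-f(x)\}^2 .$$

**Theorem 1.** Let $R\ge500q\Delta^2$. Then, whatever the number of modes,
$$\mathrm{Var}^\Phi(f)\le4\,\mathcal Q(f)\qquad\text{for all }f:\mathcal X\to\mathbb R.$$

*Proof.* See Section A. ∎

### 3.3 Relaxation times of random walk MH algorithms

The random walk kernel $\mathsf P_0$ draws $s$ uniformly from $S$ and moves to $xs$ with probability $\min\{1,r_s(x)\}$. Greedy moves are always accepted, and the reverse of a greedy move is not greedy. Hence $\mathcal E_{\mathsf P_0}(f)\ge\mathcal Q(f)/M$.

**Theorem 2.** If $\pi$ is $R$-unimodal with $R\ge500q\Delta^2$, then
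$$t_{\rm rel}(\mathsf P_0)\le4M,\qquad \tau_x(\mathsf P_0^{\rm lazy},\epsilon)\le\Big\lceil8M\log\frac1{\epsilon\,\pi(x)}\Big\rceil .$$

*Proof.* There is one basin, so $\mathrm{Var}^\Phi=\mathrm{Var}_\pi$ and Theorem 1 gives the first bound. The second is the usual spectral estimate (Levin and Peres, 2017, Chapter 12). ∎

**Remark 1.** The order $M$ is optimal: in Example 1 with the $p$ flip moves, $t_{\rm rel}(\mathsf P_0)=M/(1+1/R)$. The required margin is optimal up to a factor $O(\Delta)$. Section D gives $R$-unimodal targets with $t_{\rm rel}(\mathsf P_0)/M\ge q(\Delta-2)/(2R)$.

Assumption (2) need not hold exactly. The next result allows weak interactions between all pairs of sites.

**Proposition 1.** Let $\tilde\pi\propto\pi e^U$, where $|U(xs)-U(x)|\le a$ for all $x,s$. Suppose that
$$|U(xst)-U(xs)-U(xt)+U(x)|\le J_{ij}\qquad\text{for all }x\in\mathcal X,\ s\in S_i,\ t\in S_j,\ i\not\sim j,$$
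with $\sum_{j\not\sim i}J_{ij}\le\kappa$ for each $i$. If $Re^{-a}\ge500q(\Delta^2+\kappa)$, then Theorem 1 holds for $\tilde\pi$, with $A$ and $\Phi$ still defined from $\pi$. If also $\pi$ is $R$-unimodal, the bounds of Theorem 2 hold for $\tilde\pi$.

*Proof.* See Section A.5. ∎

### 3.4 Application to graphical models and orderings

For the model (1), Theorem 2 gives $t_{\rm rel}(\mathsf P_0)\le4Kp$ whenever the margin is at least $500K(d+1)^2$. This covers Examples 1–3 once their margins exceed a constant that does not depend on $p$.

Traps of bounded size can also be allowed. Let $\pi\propto e^{-\beta H}$ on all of $\mathbb Z_K^p$, where $H$ is an integer-valued sum of clique terms that changes by at most $J$ when one coordinate changes. Call $x$ an *$r$-local minimum* if no change on a connected set of at most $r$ vertices lowers $H$. Let $\mathsf P_{\rm G}$ be the random-scan single-site Gibbs sampler.

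**Corollary 1.** There is $\beta_0=\beta_0(d,K,r)$ with the following property. If $\beta\ge\beta_0$ and $H$ has only one $r$-local minimum, then $t_{\rm rel}(\mathsf P_{\rm G})\le Cp$, where $C$ depends only on $d,K,r$ and $\beta J$.

*Proof.* See Section C. ∎

**Corollary 2.** For the ordering model (ii), a margin $R\ge4500$ implies $t_{\rm rel}(\mathsf P_0)\le4(n-1)$. In particular, this holds for $\pi(\sigma)\propto\prod_{i<j}w_{\sigma_i\sigma_j}$ when $w_{ab}\ge4500\,w_{ba}>0$ for all $a<b$.

*Proof.* Apply Theorem 2 with $q=1$ and $\Delta=3$. In the special case, every permutation other than the identity has an adjacent pair out of order, and swapping it gains a factor of at least $4500$. ∎

For the special case, Gheissari, Lee and Vigoda (2025) prove a mixing time of order $n^2$ for every constant bias, and deduce a spectral gap $\Omega(n^{-2})$. Their Section 1.1 describes a gap $\Omega(1/n)$, due to Greaves and Zhu, under an additional monotonicity condition on $w$. Their chain is within a factor of two of $\mathsf P_0$, so Corollary 2 gives the gap $\Omega(1/n)$ without monotonicity when the bias is a large constant.

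## 4 Dimension-free relaxation times of informed MH algorithms

If move $s$ is proposed at $x$ with probability $\mathsf K(x,s)$, it is accepted with probability $\min\{1,r_s(x)\mathsf K(xs,s)/\mathsf K(x,s)\}$. Chang and Zhou keep the reverse proposal probability from vanishing by clipping the proposal weights. We use the standard alternative of mixing with a uniform proposal.

### 4.1 One move per iteration

Let $\mathsf P_1$ be the MH kernel with
$$\mathsf K(x,s)=\frac1{2M}+\frac{\mathbf 1\{s\in A(x)\}}{2|A(x)|}.$$
If $A(x)$ is empty, the second term is dropped and the chain stays put with the remaining probability.

**Theorem 3.** Let $\pi$ be $R$-unimodal with $R\ge500q\Delta^2$, and put $\mu=M/R$. Then
$$t_{\rm rel}(\mathsf P_1)\le28\,(2+8\mu+3\Delta\sqrt\mu).$$

*Proof.* See Section B. ∎

**Remark 2.** When $\mu\ge\Delta^2$, this improves on Theorem 2 by a factor of order $R$, and no more is possible in general. In Example 1, the function $f(x)=\|x\|_1$ has variance $MR/(1+R)^2$. Every reversible single-flip kernel has $\mathcal E_{\mathsf P}(f)\le1/2$, so its relaxation time is at least $\mu$ when $R\ge3$.

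### 4.2 Informed sweeps

Remark 2 shows that a dimension-free sampler must make many moves per iteration. Let $\mathsf L_i$ be the lazy version of the MH kernel that proposes $b_i(x)$ with probability $1/2$, and a uniform element of $S_i$ otherwise. Define
$$\mathsf P_{\rm sw}=\mathsf L_1\cdots\mathsf L_p\,\mathsf L_p\cdots\mathsf L_1 .$$
This kernel is reversible, has no tuning parameter, and uses $O(M)$ ratio evaluations.

**Theorem 4.** If $\pi$ is $R$-unimodal with $R\ge500q\Delta^2$, then $t_{\rm rel}(\mathsf P_{\rm sw})\le16\Delta^2+1$.

*Proof.* See Section B. ∎

**Remark 3.** The bound does not depend on $p$, $q$ or $M$. The sites split into at most $\Delta$ classes of pairwise nonadjacent sites. If they are numbered class by class, a sweep runs in $O(\Delta)$ parallel rounds. As for other informed samplers, the gain over Theorem 2 is in the number of sequential steps, not in the total number of evaluations.

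## 5 Mixing in a multimodal setting

### 5.1 Equilibration within basins

We now drop unimodality. For a distribution $\nu$ on $\mathcal X$, let $\nu^\Phi(z)=\nu(B_z)$ denote its basin weights.

**Theorem 5.** Let $R\ge500q\Delta^2$, $\mathsf P=\mathsf P_0^{\rm lazy}$ and $T=8M$. Let $\nu_t=\nu_0\mathsf P^t$ for an arbitrary $\nu_0$, and let $t\ge1$.

(a) If there are $m<|\mathcal X|$ modes, then $\lambda_{m+1}(\mathsf P)\le1-1/T$.

(b) We have
$$\chi^2(\nu_t\,\|\,\pi)\le e^{-t/T}\chi^2(\nu_0\,\|\,\pi)+\max_{u<t}\chi^2(\nu_u^\Phi\,\|\,\pi^\Phi).$$

(c) If the chain starts from $x$, then
$$\frac1t\sum_{u=0}^{t-1}\sum_z\nu_u(B_z)\,\big\|\nu_u(\cdot\mid B_z)-\pi(\cdot\mid B_z)\big\|_{\rm TV}^2\le\frac Tt\log\frac1{\pi(x)} .$$

The same conclusions hold for any reversible $\mathsf P$ with nonnegative eigenvalues and any $T\ge1$ such that $\mathrm{Var}^\Phi\le T\mathcal E_{\mathsf P}$.

*Proof.* See Section B. ∎

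Part (a) says that there are no more slow eigenfunctions than modes. Parts (b) and (c) say that wrong basin weights are the only obstacle to mixing. The argument for (b) follows Atchadé (2021). The argument for (c) follows the conditional mixing and local stationarity arguments of Cheng et al. (2023) and Liu et al. (2024). Such arguments need a local functional inequality as an input, and Theorem 1 supplies one for every target satisfying (2).

### 5.2 Application to the Potts model

The $K$-state ferromagnetic Potts model is $\pi\propto e^{-\beta H}$, where $H(x)$ counts the edges whose endpoints have different colors. On a random regular graph at low temperature, its worst-case mixing time is exponential.

**Corollary 3.** Fix $d\ge3$ and $K\ge2$. For every sufficiently large constant $\beta$ there is $C$ such that the following holds with probability tending to one over a uniformly random $d$-regular graph on $p$ vertices. The Gibbs sampler started from a uniformly chosen constant configuration is within total variation distance $2e^{-p/2}$ of $\pi$ at all times $t\ge Cp^2$.

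*Proof.* See Section C. ∎

Chen et al. (2021) asked whether the unrestricted Gibbs sampler equilibrates within a phase in polynomial time from a constant configuration. Gheissari, Sly and Sohn (2025) proved this for $d\ge7$, with the optimal time, a better temperature range and more general initial states. Corollary 3 includes the degrees $3\le d\le6$, which their method does not reach.

## 6 Discussion and concluding remarks

When interactions are local, success of greedy search with a large constant margin implies an optimal relaxation time. Concentration of the target is not needed.

Three questions remain open. First, the necessary margin $q\Delta$ and the sufficient margin $q\Delta^2$ differ, and we expect the former to be correct. Second, our mixing times come from spectral bounds. For bounded interactions they are $O(p^2)$, and it would be useful to know when $O(p\log p)$ holds from the mode.

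Third, our results say little about flat parts of the landscape, since every state with no move gaining a factor $R$ counts as a mode. Posteriors from noisy data can contain many near ties. Theorem 5 applies to them, but the basin weights then need a separate analysis. Likewise, when all moves interact strongly, we gain nothing over the condition $R>M$.

# Appendix

## A Proof of the basin inequality

A *word* is a finite sequence $w=s_1\cdots s_n$ of moves, applied from left to right. Its length is $|w|=n$, its reversal $w^{-1}$ undoes it, and its *support* is the set of sites of its letters. The *run* from $x$ is the word applied by greedy ascent.

Two words are *equivalent* if one is obtained from the other by repeatedly swapping consecutive letters at nonadjacent sites. A rearrangement that preserves the relative order of every two letters at adjacent sites gives an equivalent word. By (2), equivalent words act in the same way, and
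$$A(xt)\cap S_i=A(x)\cap S_i\qquad\text{if the site of }t\text{ is not adjacent to }i.\tag{3}$$

Call $w$ *admissible at $x$* if $s_{k+1}\in A(xs_1\cdots s_k)$ for $0\le k<n$. In that case $\pi(x)\le R^{-n}\pi(xw)$. By (3), admissibility is preserved under equivalence.

### A.1 Each basin is a gas of avalanches

Distances between sites are measured in the graph $\sim$. A set of sites is *linked* if it is connected when sites at distance at most two are joined. Two sets are *separated* if their distance is at least three.

Fix a mode $z$. An *avalanche* is a nonempty word $\gamma$ with linked support such that the run from $z\gamma^{-1}$ is $\gamma$. Its weight is $\omega(\gamma)=\pi(z\gamma^{-1})/\pi(z)\le R^{-|\gamma|}$. A set $\Gamma$ of avalanches is *compatible* if their supports are pairwise separated. For such a set, put $x_\Gamma=z\prod_{\gamma\in\Gamma}\gamma^{-1}$, where the order of the factors does not matter.

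**Lemma 1.** The map $\Gamma\mapsto x_\Gamma$ is a bijection from the compatible sets onto $B_z$, and
$$\pi(x_\Gamma)=\pi(z)\prod_{\gamma\in\Gamma}\omega(\gamma).$$
Each $\gamma\in\Gamma$ is admissible at $x_\Gamma$, and $x_\Gamma\gamma=x_{\Gamma\setminus\{\gamma\}}$.

*Proof.* Let $u_1,\dots,u_m$ be words with pairwise separated supports. Each site is adjacent to at most one of these supports. Since $A(z)=\emptyset$, (3) gives the disjoint union
$$A(zu_1^{-1}\cdots u_m^{-1})=\bigsqcup_jA(zu_j^{-1}).\tag{4}$$
Its $j$th part consists of the greedy moves at sites adjacent to the support of $u_j$.

Let $\Gamma=\{\gamma_1,\dots,\gamma_m\}$ be compatible. If each $u_j$ is a suffix of $\gamma_j$, then the run from $zu_j^{-1}$ is $u_j$. By (4), unless all the $u_j$ are empty, the lowest greedy move at $z\prod_ju_j^{-1}$ is the first letter of some $u_j$. By induction, the run from $x_\Gamma$ is an interleaving of $\gamma_1,\dots,\gamma_m$. Hence $x_\Gamma\in B_z$. Moreover, $\Gamma$ is recovered by splitting this run according to the maximal linked subsets of its support, so the map is injective.

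Conversely, let $x\in B_z$, and split its run in the same way into subwords $\gamma_1,\dots,\gamma_m$. Their supports are pairwise separated. At each time the current state is $z\prod_ju_j^{-1}$, where $u_j$ is the part of $\gamma_j$ not yet applied. Suppose the next letter belongs to $\gamma_j$. It is the lowest element of (4) and lies in the $j$th part, so it is the lowest element of $A(zu_j^{-1})$. Thus each $\gamma_j$ is an avalanche, and the map is surjective.

The remaining claims follow from (2) and (3), because letters of different avalanches lie at nonadjacent sites. ∎

### A.2 Counting and reordering words

Call a word of length $k+1$ *compact* if its support can be made connected in the graph $\sim$ by adding at most $k$ sites. Put
$$\Lambda=16e^2q\Delta^2,\qquad\theta=\Lambda/R<0.237 .$$

**Lemma 2.** For each move $s$ and each $k\ge0$, there are at most $\Lambda^k$ equivalence classes of compact words of length $k+1$ that contain $s$.

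*Proof.* Append exactly $k$ dummy letters, each placed at a site, so that the extended word has connected support. Sites may be repeated. Give the $2k+1$ positions integer heights such that, of any two positions at adjacent sites, the earlier one is strictly lower. Call such a pair *tight* if its heights differ by one.

We may assume that the tight pairs form a connected graph. Otherwise, take one of its components. Since the support is connected, some pair at adjacent sites joins this component to the rest, and all such pairs have height difference at least two. Shift the component one unit at a time so as to shrink one chosen difference, and stop as soon as a new tight pair appears. The heights remain valid, and the number of components decreases.

Normalize the heights so that an occurrence of $s$ has height zero. The pairs (site, height) are distinct because $\sim$ is reflexive. They form a connected set of size $2k+1$, containing a prescribed vertex, in the graph that joins $(i,h)$ to $(j,h\pm1)$ whenever $i\sim j$. This graph has degree at most $2\Delta$.

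In a graph of degree at most $D$, a given vertex lies in at most $(eD)^{n-1}$ connected sets of size $n$ (Borgs et al., 2013, Lemma 2.1). So there are at most $(2e\Delta)^{2k}$ choices for the set. There are at most $\binom{2k}{k}\le4^k$ choices for the dummy positions, and at most $q^k$ choices for the remaining letters. Listing the genuine letters by height recovers the equivalence class. The product of the three bounds is $\Lambda^k$. ∎

Greedy ascent may work on many distant parts of an avalanche at once, so its prefixes can be scattered. The next lemma repairs this by starting along a longest causal chain.

**Lemma 3.** Every word with linked support is equivalent to a word all of whose nonempty prefixes are compact.

*Proof.* Call position $a$ a *predecessor* of position $b$ if $a<b$ and their sites are adjacent. A *chain* is a sequence of positions, each a predecessor of the next. Let $c_1,\dots,c_h$ be a longest chain. By maximality, every chain ending at $c_i$ has at most $i$ elements.

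Define a recursive procedure $\mathrm{Out}(b)$. While $b$ has a predecessor $a$ that has not been output, it calls $\mathrm{Out}(a)$. It then outputs $b$.

We proceed in stages. In stage $i\le h$, call $\mathrm{Out}(c_i)$. The position $c_i$ has not yet been output, since earlier stages output only smaller positions. In stage $i>h$, choose a position $c_i$ that has not been output and whose site is within distance two of a site already output, and call $\mathrm{Out}(c_i)$. Since the support is linked, this is possible until all positions have been output. Every position is output after its predecessors, so the resulting word is equivalent to the original one.

Consider the moment when the $(k+1)$th position is output, and suppose this happens in stage $i$. Each earlier stage output at least one position, so $k\ge i-1$. We add two kinds of sites to the support of the current prefix.

First, we add the sites of the unfinished calls. Together with the position just output, these calls form a chain ending at $c_i$. There are therefore at most $\min\{i,h\}-1$ of them. After this, every position called in a stage $j\le i$ is connected to $c_j$, and $c_1,\dots,c_{\min\{i,h\}}$ are connected to each other.

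Second, for each stage $j$ with $h<j\le i$, we add at most one site to join $c_j$ to the output of the earlier stages.

The resulting set is connected. The number of added sites is at most
$$\min\{i,h\}-1+\max\{i-h,0\}=i-1\le k.\qquad∎$$

In particular, avalanches are compact. An avalanche of $z$ is determined by its equivalence class, since the class determines $z\gamma^{-1}$. Lemma 2 therefore gives, for every site $j$,
$$\sum_{\gamma:\ j\in\mathrm{supp}\,\gamma}|\gamma|^2R^{-|\gamma|}\le\frac qR\sum_{k\ge0}(k+1)^2\theta^k=\frac qR\,\frac{1+\theta}{(1-\theta)^3}\le\frac{3q}R.\tag{5}$$

### A.3 A birth–death chain on each basin

For $x\in\mathcal X$, let $\Gamma(x)$ be the set of avalanches of the mode $\Phi(x)$ given by Lemma 1. Define
$$\mathcal D(f)=\sum_x\pi(x)\sum_{\gamma\in\Gamma(x)}\{f(x\gamma)-f(x)\}^2 .$$
The next lemma is the usual contraction estimate for such gases (Fernández et al., 2001; Chen et al., 2021). We include a proof.

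**Lemma 4.** With $\alpha=3q\Delta^2/R$, we have $(1-\alpha)\mathrm{Var}^\Phi(f)\le\mathcal D(f)$.

*Proof.* Fix $z$, and identify $B_z$ with the compatible sets. Write $\Gamma+\gamma$ and $\Gamma-\gamma$ for adding and removing an avalanche. In continuous time, let each $\gamma\in\Gamma$ die at rate one. Let $\gamma$ be born at rate $\rho_\gamma(\Gamma)=\pi(x_{\Gamma+\gamma})/\pi(x_\Gamma)$ if its support is separated from all those in $\Gamma$, and at rate zero otherwise.

This chain is irreducible and reversible for $\pi(\cdot\mid B_z)$. Averaging its Dirichlet form over $z$ with weights $\pi(B_z)$ gives $\mathcal D$. It suffices to show that its generator $\mathcal L$ has spectral gap at least $1-\alpha$.

By Lemma 1, adding $\gamma$ changes $\rho_\eta$ only if $\eta$ uses one of the at most $\Delta^2|\gamma|$ sites within distance two of the support of $\gamma$. Hence (5) gives
$$\sum_\eta|\eta|\,\big|\rho_\eta(\Gamma+\gamma)-\rho_\eta(\Gamma)\big|\le\alpha|\gamma|.\tag{6}$$

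Let $\mathcal Lf=-\lambda f$ with $f$ nonconstant, and put $D_\gamma f(\Gamma)=f(\Gamma+\gamma)-f(\Gamma)$. Among the allowed additions, choose $(\Gamma,\gamma)$ to maximize $|D_\gamma f(\Gamma)|/|\gamma|$. Scale $f$ so that $D_\gamma f(\Gamma)=|\gamma|$. Then
$$\begin{aligned}
-\lambda|\gamma|={}&\mathcal Lf(\Gamma+\gamma)-\mathcal Lf(\Gamma)\\
={}&-|\gamma|+\sum_{\eta\in\Gamma}\{D_\gamma f(\Gamma-\eta)-|\gamma|\}+\sum_\eta\rho_\eta(\Gamma+\gamma)\{D_\gamma f(\Gamma+\eta)-|\gamma|\}\\
&+\sum_\eta\{\rho_\eta(\Gamma+\gamma)-\rho_\eta(\Gamma)\}D_\eta f(\Gamma),
\end{aligned}$$
where terms with zero coefficient are omitted. By maximality, the first two sums are nonpositive and $|D_\eta f(\Gamma)|\le|\eta|$. By (6), the last sum is at most $\alpha|\gamma|$. Thus $\lambda\ge1-\alpha$. ∎

### A.4 Comparison with single moves

**Lemma 5.** We have $\mathcal D(f)\le(1-\sqrt\theta)^{-2}\mathcal Q(f)$.

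*Proof.* For each $x$ and $\gamma\in\Gamma(x)$, fix a reordering $s_1\cdots s_n$ of $\gamma$ as in Lemma 3. It is admissible at $x$. Put $y_k=xs_1\cdots s_k$. Let $\delta_k(x,\gamma)=f(y_{k+1})-f(y_k)$ for $0\le k<n$, and $\delta_k(x,\gamma)=0$ for $k\ge n$. Then $f(x\gamma)-f(x)=\sum_k\delta_k(x,\gamma)$.

Fix $k$, a state $y$ and a move $s\in A(y)$. Consider the pairs $(x,\gamma)$ with $y_k=y$ and $s_{k+1}=s$. The prefix $u=s_1\cdots s_{k+1}$ is compact and contains $s$. Its equivalence class determines $x=ysu^{-1}$. It then determines $\gamma$, the only member of $\Gamma(x)$ that uses the site of $s$. By Lemma 2 there are at most $\Lambda^k$ such pairs, and each has $\pi(x)\le R^{-k}\pi(y)$. Therefore
$$\sum_x\pi(x)\sum_{\gamma\in\Gamma(x)}\delta_k(x,\gamma)^2\le\theta^k\mathcal Q(f).$$
Minkowski's inequality gives $\mathcal D(f)^{1/2}\le\sum_{k\ge0}\theta^{k/2}\mathcal Q(f)^{1/2}$. ∎

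*Proof of Theorem 1.* We have $\alpha\le0.006$ and $\sqrt\theta<0.487$, so $(1-\alpha)(1-\sqrt\theta)^2>1/4$. Combine Lemmas 4 and 5. ∎

### A.5 Weak long-range interactions

*Proof of Proposition 1.* Keep the avalanches defined from $\pi$. Every greedy move multiplies $\tilde\pi$ by at least $\tilde R=Re^{-a}$. Hence (5) and Lemma 5 hold with $\tilde\pi$ and $\tilde R$, and the birth rates defined from $\tilde\pi$ satisfy $\rho_\eta\le\tilde R^{-|\eta|}$.

It remains to check (6). As before, the avalanches $\eta$ that are not separated from $\gamma$ contribute at most $3q\Delta^2|\gamma|/\tilde R$. If $\eta$ can be added to $\Gamma+\gamma$, then $\log\rho_\eta(\Gamma+\gamma)-\log\rho_\eta(\Gamma)$ is a mixed difference of $U$. It telescopes into one elementary mixed difference for each pair of letters from $\gamma$ and $\eta$. Let $i_1,\dots,i_{|\gamma|}$ be the sites of the letters of $\gamma$. Since $|u-v|\le\max\{u,v\}\,|\log u-\log v|$ for $u,v>0$,
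$$\big|\rho_\eta(\Gamma+\gamma)-\rho_\eta(\Gamma)\big|\le\tilde R^{-|\eta|}\,|\eta|\sum_{l=1}^{|\gamma|}\sum_{j\in\mathrm{supp}\,\eta}J_{i_lj}.$$
By (5), these $\eta$ contribute at most $3q\kappa|\gamma|/\tilde R$. So (6) holds with $\alpha=3q(\Delta^2+\kappa)/\tilde R\le0.006$, and the rest of the proof is unchanged. ∎

## B Proofs for informed samplers and multimodal targets

*Proof of Theorem 3.* Put $m=2+8\mu+3\Delta\sqrt\mu$, $N(x)=|A(x)|$ and $W=m+N$. For $s\in A(x)$, the stationary flow of $\mathsf P_1$ along $s$ is at least
$$\min\Big\{\frac{\pi(x)}{2N(x)},\frac{\pi(xs)}{2M}\Big\}\ge\frac{\pi(x)}{2W(x)}.$$
Hence
$$\mathcal Q_W(f):=\sum_x\frac{\pi(x)}{W(x)}\sum_{s\in A(x)}\{f(xs)-f(x)\}^2\le2\,\mathcal E_{\mathsf P_1}(f).$$
The map $(x,s)\mapsto(xs,s)$ is injective, so every $F\ge0$ satisfies
$$\sum_x\pi(x)\sum_{s\in A(x)}F(xs)\le\mu\,\pi(F).\tag{7}$$

Add a constant to $f$ so that $g=f/\sqrt W$ has mean zero. Theorem 1 gives $\pi(g^2)\le4\mathcal Q(g)$. The bound $g(x)^2\le2\{g(xs)-g(x)\}^2+2g(xs)^2$ and (7) give $\pi(Ng^2)\le2\mathcal Q(g)+2\mu\pi(g^2)$. Therefore
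$$\pi(f^2)=\pi(Wg^2)\le(4m+8\mu+2)\,\mathcal Q(g)\le5m\,\mathcal Q(g).$$

Next, write
$$g(xs)-g(x)=\frac{f(xs)-f(x)}{\sqrt{W(x)}}+f(xs)\big\{W(xs)^{-1/2}-W(x)^{-1/2}\big\}.$$
By (3), $|N(xs)-N(x)|\le\Delta$, so the term in braces is at most $\Delta/(2m^{3/2})$ in absolute value. Using (7) again,
$$\pi(f^2)\le10m\,\mathcal Q_W(f)+\frac{5\mu\Delta^2}{2m^2}\,\pi(f^2)\le10m\,\mathcal Q_W(f)+\frac5{18}\,\pi(f^2).$$
Thus $\mathrm{Var}_\pi(f)\le\pi(f^2)\le14m\,\mathcal Q_W(f)\le28m\,\mathcal E_{\mathsf P_1}(f)$. ∎

*Proof of Theorem 4.* We adapt the proof of the detectability lemma by Anshu et al. (2016). Norms are in $L^2(\pi)$. Put $\mathsf H_i=\mathsf I-\mathsf L_i$, so that $0\preceq\mathsf H_i\preceq\mathsf I$. Since $R\ge q$, the kernel $\mathsf L_i$ makes a greedy move at site $i$, when there is one, with probability at least $1/4$. By Theorem 1,
$$\sum_i\|\mathsf H_i^{1/2}g\|^2\ge\mathcal Q(g)/4\ge\mathrm{Var}_\pi(g)/16\qquad\text{for all }g.\tag{8}$$
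The probability that $\mathsf L_i$ applies $s$ at $x$ depends only on the ratios $r_t(x)$ and $r_t(xs)$ for $t\in S_i$. By (2), $\mathsf L_i$ and $\mathsf L_j$ therefore commute when $i\not\sim j$.

Let $\pi(f_0)=0$, and put $f_j=\mathsf L_jf_{j-1}$ and $e_j=\|\mathsf H_j^{1/2}f_{j-1}\|$. Since $\mathsf I-\mathsf L_j^2\succeq\mathsf H_j$, we have $\sum_je_j^2\le\|f_0\|^2-\|f_p\|^2$.

Fix $i$ and follow $\|\mathsf H_i^{1/2}f_j\|$ as $j$ increases. It equals $e_i$ at $j=i-1$. A step with $j=i$ or $j\not\sim i$ does not increase it, since $\mathsf L_j$ is then a contraction commuting with $\mathsf H_i^{1/2}$. Any other step increases it by at most $\|\mathsf H_jf_{j-1}\|\le e_j$. Hence $\|\mathsf H_i^{1/2}f_p\|\le\sum_{j\sim i}e_j$. By (8) and the Cauchy–Schwarz inequality,
$$\|f_p\|^2\le16\Delta^2\sum_je_j^2\le16\Delta^2\big(\|f_0\|^2-\|f_p\|^2\big).$$
Since $\langle f_0,\mathsf P_{\rm sw}f_0\rangle_\pi=\|f_p\|^2$, we obtain $\lambda_2(\mathsf P_{\rm sw})\le16\Delta^2/(16\Delta^2+1)$. ∎

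*Proof of Theorem 5.* Theorem 1 gives $\mathrm{Var}^\Phi\le8M\,\mathcal E_{\mathsf P_0^{\rm lazy}}$, so it suffices to prove the general statement.

(a) The functions with mean zero on every basin form a subspace of codimension $m$. On this subspace, $\pi(f^2)=\mathrm{Var}^\Phi(f)\le T\mathcal E_{\mathsf P}(f)$. Apply the min–max principle.

(b) Put $f_u=\nu_u/\pi$ and $V_u=\mathrm{Var}_\pi(f_u)=\chi^2(\nu_u\|\pi)$. We have $f_{u+1}=\mathsf Pf_u$ and $\mathsf I-\mathsf P^2\succeq\mathsf I-\mathsf P$. By the law of total variance,
$$V_u-V_{u+1}\ge\mathcal E_{\mathsf P}(f_u)\ge T^{-1}\big\{V_u-\chi^2(\nu_u^\Phi\|\pi^\Phi)\big\}.$$
Iterating this inequality gives the claim.

(c) For two distributions $\nu,\nu'$, put $\varrho=\sum_y\sqrt{\nu(y)\nu'(y)}$. We use the standard bounds
$$\|\nu-\nu'\|_{\rm TV}^2\le1-\varrho^2\le\mathrm{KL}(\nu\|\nu').$$
Applying the first bound on each basin shows that the inner sum in (c) is at most $\mathrm{Var}^\Phi(\sqrt{f_u})\le T\mathcal E_{\mathsf P}(\sqrt{f_u})$.

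The second bound says that $\mathrm{Ent}(f)\ge\mathrm{Var}(\sqrt f)$ under any probability measure, where $\mathrm{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. As in Miclo (1997), it gives
$$\mathrm{KL}(\nu_u\|\pi)-\mathrm{KL}(\nu_{u+1}\|\pi)=\sum_y\pi(y)\,\mathrm{Ent}_{\mathsf P(y,\cdot)}(f_u)\ge\mathcal E_{\mathsf P^2}(\sqrt{f_u})\ge\mathcal E_{\mathsf P}(\sqrt{f_u}).$$
Sum over $u$, and use $\mathrm{KL}(\nu_0\|\pi)=\log\{1/\pi(x)\}$. ∎

## C Corollaries for graphical models

*Proof of Corollary 1.* Take as sites the connected vertex sets $F$ with $|F|\le r$. The moves at $F$ are $x_F\mapsto c-x_F$ for $c\in\mathbb Z_K^F$. Declare two sets adjacent if they intersect or are joined by an edge. Then (2) holds with $q\le K^r$, and $\Delta$ is bounded in terms of $d$ and $r$.

Take $R=e^\beta$ and $\beta_0=\log(500q\Delta^2)$. Since $H$ is integer-valued, the modes are exactly the $r$-local minima.

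Each greedy move can be carried out by changing at most $r$ vertices, one at a time. Along this path, $\pi$ changes by a factor of at most $e^{\beta Jr}$, and each step has probability at least $e^{-\beta J}/(Kp)$ under $\mathsf P_{\rm G}$. A given single-vertex transition is used by at most $\Delta K^{2r}$ pairs $(x,s)$, because such a pair is determined by $F$, $x_F$ and $c$. The Cauchy–Schwarz inequality and Theorem 1 give
$$\mathrm{Var}^\Phi(f)\le4\mathcal Q(f)\le Cp\,\mathcal E_{\mathsf P_{\rm G}}(f),\tag{9}$$
with $C=C(d,K,r,\beta J)$. This holds for any number of modes. With one mode, it is the assertion. ∎

*Proof of Corollary 3.* We use two standard properties of random $d$-regular graphs (Bollobás, 1988; Hoory et al., 2006, Theorem 4.16). There are constants $h>0$ and $\varepsilon\in(0,1/4]$ such that, with probability tending to one:

1. every vertex set $V$ with $|V|\le p/2$ has at least $h|V|$ boundary edges;
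2. every nonempty $V$ with $|V|\le\varepsilon p$ spans fewer than $9|V|/8$ edges.

Use the moves from the previous proof with $r=3$, and put $\mathcal X_0=\{x:H(x)<h\varepsilon p\}$.

*Step 1: every mode in $\mathcal X_0$ is constant.* Let $x\in\mathcal X_0$. If no color occupied more than half of the vertices, property 1 would give $H(x)\ge hp/2$. So there is a majority color. The set $V$ of vertices of other colors satisfies $h|V|\le H(x)$, and hence $|V|<\varepsilon p$.

Suppose $V\ne\emptyset$. If some vertex of $V$ has at most one neighbor in $V$, giving it the majority color lowers $H$. Otherwise, all degrees $d_V(v)$ within $V$ are at least two. The number of vertices of $V$ that have $d_V\ge3$, or have a neighbor in $V$ with $d_V\ge3$, is at most
$$\sum_{v\in V:\,d_V(v)\ge3}\{1+d_V(v)\}\le4\sum_{v\in V}\{d_V(v)-2\}<|V|,$$
by property 2. So $V$ contains a path of three vertices, each with $d_V=2$. This path has at least three edges to the complement of $V$, and at most two edges to the rest of $V$. Giving it the majority color lowers $H$. Thus $x$ is not a mode.

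Greedy ascent never leaves $\mathcal X_0$. States of $\mathcal X_0$ with different majority colors differ at more than $p/2$ vertices. Hence, for $p\ge6$, $\Phi$ maps each $x\in\mathcal X_0$ to the constant configuration of its majority color.

*Step 2: the basin weights are nearly correct at all times.* The normalizing constant of $e^{-\beta H}$ lies between $1$ and $K^p$. So
$$\delta:=\pi(\mathcal X\setminus\mathcal X_0)\le K^pe^{-\beta h\varepsilon p},\qquad \nu_u/\pi\le K^p\quad\text{for all }u.$$
Both $\nu_u$ and $\pi$ are invariant under permutations of the colors. By Step 1, $\nu_u^\Phi$ and $\pi^\Phi$ are each within total variation distance $K^p\delta$ of the uniform law on constant configurations. Consequently,
$$\chi^2(\nu_u^\Phi\|\pi^\Phi)\le K^p\sum_z|\nu_u(B_z)-\pi(B_z)|\le4K^{2p}\delta\le4e^{-p}$$
once $\beta h\varepsilon\ge3\log K+1$.

*Step 3: conclusion.* The Gibbs sampler has nonnegative eigenvalues. By (9) and Theorem 5(b),
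$$\chi^2(\nu_t\|\pi)\le K^pe^{-t/(Cp)}+4e^{-p}.$$
This is at most $5e^{-p}$ for $t\ge C(1+\log K)p^2$. Finally, use $\|\nu_t-\pi\|_{\rm TV}\le\frac12\sqrt{\chi^2(\nu_t\|\pi)}$. ∎

## D A slow mixing example with $R\ll q\Delta$

On the complete bipartite graph with $d$ vertices on each side, let $x_v\in\{0,\dots,q\}$, and forbid edges with two nonzero endpoints. Let $\pi(x)=R^{-\#\{v:\,x_v\ne0\}}/Z$ with $R>1$. The $q$ moves at a vertex exchange $0$ with a nonzero value when this is allowed. Then $\Delta=d+1$, and $\pi$ is $R$-unimodal.

Let $f$ equal $1$ or $-1$ according to which side has a nonzero entry, and let $f(0)=0$. Then
$$\mathrm{Var}_\pi(f)=\frac{2\{(1+q/R)^d-1\}}Z,\qquad\mathcal E_{\mathsf P_0}(f)=\frac{2dq}{MRZ}.$$
Hence
$$\frac{t_{\rm rel}(\mathsf P_0)}M\ge\frac{(1+q/R)^d-1}{dq/R}\ge\frac{q(\Delta-2)}{2R}.$$

The obstruction is not specific to MH algorithms. On a general graph of maximum degree $d\ge3$, the nonzero vertices of this model follow the hard-core distribution with fugacity $q/R$. If $q/R>(d-1)^{d-1}/(d-2)^d$, a threshold asymptotic to $e/d$, no polynomial-time approximate sampler exists unless $\mathrm{NP}=\mathrm{RP}$ (Sly and Sun, 2014).

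## References

Achlioptas, D. and Iliopoulos, F. (2016). Random walks that find perfect objects and the Lovász local lemma. *J. ACM* 63.

Anari, N., Liu, K. and Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*.

Anshu, A., Arad, I. and Vidick, T. (2016). Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B* 93.

Atchadé, Y. (2021). Approximate spectral gaps for Markov chain mixing times in high dimensions. *SIAM J. Math. Data Sci.* 3.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.* 9.

Borgs, C., Chayes, J., Kahn, J. and Lovász, L. (2013). Left and right convergence of graphs with bounded degree. *Random Structures Algorithms* 42.

Bovier, A. and Manzo, F. (2002). Metastability in Glauber dynamics in the low-temperature limit: beyond exponential asymptotics. *J. Stat. Phys.* 107.

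Cancrini, N., Martinelli, F., Roberto, C. and Toninelli, C. (2008). Kinetically constrained spin models. *Probab. Theory Related Fields* 140.

Caputo, P., Martinelli, F. and Toninelli, F. L. (2011). Convergence to equilibrium of biased plane partitions. *Random Structures Algorithms* 39.

Cartier, P. and Foata, D. (1969). *Problèmes combinatoires de commutation et réarrangements*. Springer.

Chang, H. and Zhou, Q. (2024). Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.

Chen, Z., Galanis, A., Goldberg, L. A., Perkins, W., Stewart, J. and Vigoda, E. (2021). Fast algorithms at low temperatures via Markov chains. *Random Structures Algorithms* 58.

Cheng, X., Wang, B., Zhang, J. and Zhu, Y. (2023). Fast conditional mixing of MCMC algorithms for non-log-concave distributions. *NeurIPS*.

Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*.

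Fernández, R., Ferrari, P. A. and Garcia, N. L. (2001). Loss network representation of Peierls contours. *Ann. Probab.* 29.

Friedman, N. and Koller, D. (2003). Being Bayesian about network structure. *Machine Learning* 50.

Gheissari, R., Lee, H. and Vigoda, E. (2025). Mixing of general biased adjacent transposition chains. arXiv:2511.02725.

Gheissari, R., Sly, A. and Sohn, Y. (2025). Rapid phase ordering for Ising and Potts dynamics on random regular graphs. arXiv:2505.15783.

Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115.

Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd edition. American Mathematical Society.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*.

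Martinelli, F. (1999). Lectures on Glauber dynamics for discrete spin models. In *Lecture Notes in Mathematics* 1717. Springer.

Miclo, L. (1997). Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités* XXXI.

Moser, R. A. and Tardos, G. (2010). A constructive proof of the general Lovász local lemma. *J. ACM* 57.

Sly, A. and Sun, N. (2014). Counting in two-spin models on $d$-regular graphs. *Ann. Probab.* 42.

Stillinger, F. H. and Weber, T. A. (1982). Hidden structure in liquids. *Phys. Rev. A* 25.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.

Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.* 115.

Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.* 51.

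Zhou, Q., Yang, J., Vats, D., Roberts, G. O. and Rosenthal, J. S. (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. *J. R. Stat. Soc. Ser. B* 84.
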